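# A Dichotomy for Learning Functions of Terms using Polynomial Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a Boolean function $g$ of $k$ bits, and consider the concepts $g(T_1,\dots,T_k)$, where the $T_a$ are conjunctions of literals. For $g=\mathsf{OR}$ these are the $k$-term DNFs. Ghoshal and Saket showed that weakly learning a 2-term DNF with any function of constantly many halfspaces is NP-hard, although one quadratic threshold suffices. We determine, for every fixed $g$ and every fixed degree $d\ge1$, which of these two outcomes occurs.

The answer depends on an integer $w(g)$, which is computed greedily from the truth table of $g$ and equals the threshold degree of the class. If $d\ge w(g)$, one degree-$d$ polynomial threshold function (PTF) that fits the data can be found in polynomial time. If $d<w(g)$, then for all constants $\nu>0$ and $\ell$ it is NP-hard to tell apart the following cases for an explicit distribution of labeled Boolean points.

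- **YES Case.** Some $g(T_1,\dots,T_k)$ labels every point correctly.
- **NO Case.** Every function of $\ell$ PTFs of degree $d$ has accuracy at most $1/2+\nu$.

The dichotomy extends to every concept class closed under substituting disjunctions for variables. The reduction also shows that a noisy AND is NP-hard to weakly learn with any function of constantly many constant-degree PTFs, which Ghoshal and Saket left open.

## 1 Introduction

In the PAC model [Val84], the difficulty of learning a class depends on the hypotheses that the learner may output. The standard example is $k$-term DNF for constant $k\ge2$. Finding a consistent $k$-term DNF is NP-hard [PV88], while a consistent $k$-CNF is easy to find. Blum and Singh [BS90] studied the more general classes
$$\mathcal C_g=\{g(T_1,\dots,T_k): T_1,\dots,T_k\text{ are conjunctions of literals}\},$$
where $g:\{0,1\}^k\to\{0,1\}$ is fixed. Each of these is learnable in polynomial time with a larger hypothesis class. On the other hand, proper learning is NP-hard for every symmetric $g$ other than AND, NAND and the constants.

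Among the most widely used hypotheses are polynomial threshold functions $\mathrm{pos}(P(x))$, where $\mathrm{pos}(u)=\mathbb 1\{u\ge0\}$, and small networks built from them. If every concept in a class is a degree-$d$ PTF, linear programming learns the class. A network can represent much more than a single PTF. Indeed, every member of $\mathcal C_g$ is a function of just $k$ halfspaces.

Ghoshal and Saket [GS19] proved that an efficient learner cannot exploit this extra power for 2-term DNF. No function of constantly many halfspaces with nontrivial accuracy can be found efficiently unless $\mathrm{NP}=\mathrm{RP}$. They also observed that one quadratic PTF is enough. This suggests a general question:

> For which $g$ and $d$ can $\mathcal C_g$ be learnt with constantly many degree-$d$ PTFs? Do several PTFs ever succeed where one fails?

We answer this for all $g$ and $d$. A *falsification list* for $g$ is a sequence of rules of the form "if all inputs in $A\subseteq[k]$ are $0$, output $c$", in which the first applicable rule always gives the value of $g$. Its width is the largest $|A|$. Let $w(g)$ be the least width of such a list.

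**Theorem 1.1.** *Fix $g:\{0,1\}^k\to\{0,1\}$ and $d\ge1$.*

1. *If $d\ge w(g)$, every concept in $\mathcal C_g$ is a degree-$d$ PTF, and $\mathcal C_g$ is PAC learnable in polynomial time using one such PTF.*
2. *If $d<w(g)$, some concept in $\mathcal C_g$ is not a degree-$d$ PTF. Moreover, for all constants $\nu,\zeta>0$ and $\ell\in\mathbb N$, the following two cases for an explicitly listed distribution on $\{0,1\}^n\times\{0,1\}$ are NP-hard to distinguish.*
   - **YES Case:** *There are conjunctions $T_1,\dots,T_k$ such that $g(T_1,\dots,T_k)$ has accuracy $1$. In addition, some $T_a$ or its negation has accuracy at least $1-\zeta$.*
   - **NO Case:** *Every Boolean function of $\ell$ PTFs of degree at most $d$ has accuracy at most $1/2+\nu$.*

The reduction is deterministic. Thus, unless $\mathrm{NP}=\mathrm{RP}$, a constant number of degree-$d$ PTFs can be trained to a constant advantage on $\mathcal C_g$ exactly when a single one can fit the data perfectly.

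**Corollary 1.2.** *Let $g$ be symmetric and nonconstant, and let $j$ be the least Hamming weight at which $g$ differs from $g(0^k)$. Then $w(g)=k-j+1$.*

So the critical degree is $k$ for the parity of $k$ terms, for "exactly one of $k$ terms", and for $k$-term DNF. It is $(k+1)/2$ for the majority of an odd number $k$ of terms.

**Corollary 1.3.** *Let $\mathcal C$ be a family of Boolean functions such that, whenever $G\in\mathcal C$ has $k$ variables and $S_1,\dots,S_k\subseteq[n]$, the function $G(\bigvee_{i\in S_1}x_i,\dots,\bigvee_{i\in S_k}x_i)$ is in $\mathcal C$. Fix $d\ge1$. Either every member of $\mathcal C$ is a degree-$d$ PTF, or for all constants $\nu>0$ and $\ell$ it is NP-hard to distinguish distributions realized by $\mathcal C$ from those in the NO Case above.*

For $g=\mathsf{OR}$ our reduction can make each term, unnegated, have accuracy $1-\zeta$. The case $k=2$, $d=1$ is then the theorem of [GS19]. Taking $k=d+1$ settles their open problem on learning a noisy AND with functions of PTFs.

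Throughout, $k,d,\ell,\nu,\zeta$ are constants. We make no claim about a number of PTFs that grows with $n$.

### 1.1 Other Related Work

Alekhnovich et al. [ABF+08] proved that learning 2-term DNF with constantly many terms is NP-hard, and Khot and Saket [KS08] extended this to weak learning. Feldman et al. [FGRW12] ruled out weakly learning a noisy AND with a halfspace. For noisy halfspaces over $\mathbb R^n$, Diakonikolas et al. [DOSW11] ruled out quadratic PTFs. Bhattacharyya, Ghoshal and Saket [BGS18] then ruled out functions of constantly many PTFs of any constant degree. Their reduction has noisy labels and projects the points onto a real subspace, whereas Theorem 1.1 requires exact labels and Boolean points.

Minsky and Papert [MP69] showed that $k$-term DNF can have threshold degree $k$. Part 1 of Theorem 1.1 follows easily from Rivest's algorithm for decision lists [Riv87]. Our contribution is the matching hardness for every $g$.

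Other models and hypotheses allow algorithms that are not limited by threshold degree. Recent examples include learning $k$-term DNF with membership queries [ANPS25] and learning functions of halfspaces in subexponential time [APS26]. Some restriction on the hypothesis is necessary in our theorem, since $\mathcal C_g$ is learnable in polynomial time.

### 1.2 Overview of the Reduction

Call the indices $a\in[k]$ *colors*, and call the set of falsified terms at a point its *pattern*. If $w(g)>d$, there are families $U_0,U_1$ of patterns, labeled $0$ and $1$, whose members contain exactly the same sets of at most $d$ colors. This is all we use about $g$.

As in [GS19], we couple a 0-point with a 1-point so that any one threshold rarely separates them. A union bound then handles $\ell$ thresholds. We also follow [GS19] in replacing each coordinate by many copies, but we switch on a random number of them, spread over many orders of magnitude. A degree-$d$ polynomial is then almost always dominated by one monomial in the original coordinates. It remains to show that, for any priority order on monomials, the two points have the same first satisfied monomial.

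Two difficulties arise.

- **Monomials combine questions.** A product of two coordinates sees two Label Cover questions. It can therefore choose matching labels even in an unsatisfiable instance. If one label determined the pattern, quadratic PTFs could pair that label with each color in turn and read the pattern off.
- **Patterns must be exact.** For general $g$, adding or removing one color may change the label. So we can neither add independent noise nor allow colors to disappear.

Our test decides the pattern gradually. Many *players* commit to at most $d$ colors in total, in a way that does not depend on the label. One hidden player, the *leader*, completes these colors to a pattern in $U_0$ or $U_1$. In the NO case we show that the first satisfied monomial almost never relies on this completion.

### 1.3 Simplified Distribution and Sketch of Analysis

The following informal version suffices for $d=1$. Give $N$ players independent questions with a common hidden center, and choose a random leader. For each label $j$ of the center, choose a random color $a(j)$ among those occurring in $U_0$. Every player switches on color $a(j)$ at its labels that project to $j$. At such labels the leader switches on a whole pattern from $U_y$ containing $a(j)$.

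A consistent labeling sees exactly the leader's pattern. In the NO case, the first several labels in any priority order have distinct projections, so one of their coordinates is likely to be on. For large $N$, none of them belongs to the leader.

For larger $d$ we make three changes.

1. Each player has $r$ *slots*, and shares its center with the leader in only some of them. It may commit to colors only until its first disagreement with the leader.
2. Commitments are rare, and larger ones are much rarer. The first satisfiable monomial then has no unnecessary commitments.
3. The slots are processed in a hidden random order. The necessary commitments are then made before the last $d+1$ slots.

Suppose the first monomial still needs the leader's completion. At each of the $d$ slots preceding the last, a small change would remove that need. Label Cover soundness then forces the monomial to contain a player whose final agreement with the leader is at that slot. Counting the leader, a monomial of degree $d$ would involve $d+1$ players.

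### 1.4 Organization

Section 2 collects the tools, and Section 3 describes the reduction. Completeness is proved in Section 4. Section 5 reduces soundness to a structural lemma, which is proved in Sections 6 and 7. Appendix A proves the anti-concentration bound.

## 2 Preliminaries

We identify sets with their indicator vectors. The following lemma is proved in Appendix A.

**Lemma 2.1.** *For all $d$ and $\xi>0$ there are $Q$ and a distribution $\mathcal W$ on nonempty subsets of $[Q]$, with rational probabilities, such that the following holds. For every polynomial $P$ of degree at most $d$ with $P(\emptyset)=0$, and every $c>0$,*
$$\Pr_{W\sim\mathcal W}\big[c/2\le|P(W)|\le2c\big]\le\xi .$$

### 2.1 Width and Shadows

For $z\subseteq[k]$, let $G(z)$ be the value of $g$ when exactly the inputs in $z$ are $0$. The *$d$-shadow* of a family $U\subseteq2^{[k]}$ consists of the sets of size at most $d$ that lie in some member of $U$.

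**Lemma 2.2.** *For $d\ge0$, we have $w(g)>d$ if and only if there are nonempty $U_0\subseteq G^{-1}(0)$ and $U_1\subseteq G^{-1}(1)$ with the same $d$-shadow.*

*Proof.* Suppose such families exist. In a list of width $d$, the first rule that applies to a member of $U_0\cup U_1$ applies to members of both. So the list makes an error.

Conversely, start with $U=2^{[k]}$. Suppose there is $A$ with $|A|\le d$ such that $\{z\in U:z\supseteq A\}$ is nonempty and $G$ is constant on it. Append the corresponding rule, delete these sets from $U$, and repeat. If $U$ becomes empty, then $w(g)\le d$. Otherwise the families $U_y=U\cap G^{-1}(y)$ have the same $d$-shadow. ∎

This greedy procedure computes $w(g)$ in time $2^{O(k)}$.

### 2.2 Smooth Label Cover for Coalitions

In the $n$-fold clause–variable game for a 3CNF formula, we choose $n$ independent random clauses and a random variable in each. One prover receives the clauses and returns a satisfying assignment for each. The other receives the variables and returns a bit for each. They win if they agree on all $n$ variables.

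**Theorem 2.3** ([ALM+98, Raz98]). *For some constant $\gamma<1$, it is NP-hard to distinguish satisfiable 3CNF formulas (YES) from those whose $n$-fold game has value at most $\gamma^n$ for all $n$ (NO).*

We need a version in which groups of provers pool their questions. Distributing clauses and variables among several provers follows Feige [Fei98], and the padding that gives smoothness follows Khot [Kho02].

**Lemma 2.4.** *Fix $d\ge1$ and rational $\beta,\delta\in(0,1)$. From a formula one can construct in polynomial time:*

- *a set $V$ of questions, each with a constant number of labels;*
- *a distribution on seeds $\omega$, and for each seed a distribution on questions;*
- *projections $\pi_\omega(v,\lambda)\in J$, for labels $\lambda$ of questions $v$ drawn from $\omega$, where $|J|$ is constant.*

*They have the following properties. In the last two, the questions are drawn independently from one random seed.*

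- *(YES) Each question $v$ has a label $\lambda^*(v)$ such that $\pi_\omega(v,\lambda^*(v))$ depends only on $\omega$.*
- *(NO) Suppose two coalitions each receive between $1$ and $d$ questions. Each selects one of its questions and a label for it, seeing only its own questions. Then the two projections agree with probability at most $\delta$.*
- *(Smoothness) Every nonempty tuple of questions determines an equivalence relation on the disjoint union of their label sets. Conditioned on the tuple, equivalent labels always have equal projections, and two inequivalent labels have equal projections with probability at most $\beta$.*

*Proof.* A seed has $R$ independent components. Each consists of a random clause, a random variable in it, and a flag that is *live* with probability $\beta$. In a component that is not live, a question contains the clause. In a live component it contains the clause or the variable, with probability $1/2$ each, independently.

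A label gives a satisfying assignment to each clause of the question and a bit to each variable. Its projection records the value of the chosen variable in each live component, and the entire assignment in every other component. A satisfying assignment of the formula gives the YES property.

For the NO property, call a component *decisive* if it is live, the first coalition receives only the clause, and the second receives only the variable. Components are decisive independently, with probability at least $\beta4^{-d}$. Condition on which components are decisive and on all the data in the others. What remains is a repeated clause–variable game. So the agreement probability is at most $(1-(1-\gamma)\beta4^{-d})^R$, which is at most $\delta$ for a large constant $R$.

For smoothness, call a component *exposed* if some question in the tuple has a variable there. Declare two labels equivalent if they agree on that variable in every exposed component, and on the whole clause in every other component. Equivalent labels have equal projections. If inequivalent labels have equal projections, then a specific unexposed component, in which they differ, must be live. Given the tuple, this has probability at most $\beta$. ∎

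## 3 Hardness Reduction

For sets $S_1,\dots,S_k\subseteq[n]$, the *pattern* of $X\subseteq[n]$ is $\{a:X\cap S_a\ne\emptyset\}$.

**Theorem 3.1.** *Fix $d\ge1$, $\ell\ge1$ and rational $\nu,\zeta\in(0,1)$. Let $U_0,U_1\subseteq2^{[k]}$ be disjoint nonempty families with the same $d$-shadow, and fix $z^0\in U_0$ and $z^1\in U_1$. There is a polynomial-time reduction from the problem in Theorem 2.3 to explicit distributions $\mathcal D$ on pairs $(X,y)$, with the following properties.*

- **Completeness:** *In the YES case there are $S_1,\dots,S_k$ such that the pattern of $X$ always lies in $U_y$, and equals $z^y$ with probability at least $1-\zeta$.*
- **Soundness:** *In the NO case every function of $\ell$ PTFs of degree at most $d$ has accuracy at most $1/2+\nu$.*

*Proof of Theorem 1.1 and its corollaries.* The condition "all $T_a$ with $a\in A$ are false" is an AND of $|A|$ clauses. It is therefore an OR of conjunctions of at most $|A|$ literals. If $w(g)\le d$, it follows that each concept is a $d$-decision list. Such lists are learnable in polynomial time [Riv87], and geometrically decreasing weights turn them into degree-$d$ PTFs.

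If $w(g)>d$, apply Theorem 3.1 to the families from Lemma 2.2, and put $T_a=\bigwedge_{i\in S_a}\neg x_i$. A color on which $z^0$ and $z^1$ differ gives the single accurate term or its negation. For $g=\mathsf{OR}$ we may take $U_0=\{[k]\}$, $U_1=2^{[k]}\setminus U_0$ and $z^1=\emptyset$, so that every term is accurate. The statement about threshold degree is proved after Lemma 5.1.

For Corollary 1.2, the families $\{[k]\}$ and $\{z:|z|=k-j\}$ show that $w(g)>k-j$. Listing all sets of size at most $k-j+1$ in order of decreasing size gives the matching falsification list.

For Corollary 1.3, associate to each $G\in\mathcal C$ the function $g(u)=G(\mathbf 1-u)$. If always $w(g)\le d$, every $G$ is a $d$-decision list. Otherwise apply Theorem 3.1 to a $G$ with $w(g)>d$. The concept in the YES case lies in $\mathcal C$. ∎

We now construct $\mathcal D$. Let $\Delta$ be the common $d$-shadow. For $Z\in\Delta$ and $y\in\{0,1\}$, fix $\phi_y(Z)\in U_y$ containing $Z$, with $\phi_y(\emptyset)=z^y$. Set
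$$\eta=\frac{\nu}{2\ell},\qquad D=d^2,\qquad K=\lceil D^2/\eta\rceil+1,\qquad r=(d+1)K^D .$$
The elements of $[r]$ are the *slots*.

**States.** A *token* is a pair $(Z,i)$ with $Z\subseteq[k]$ and a tag $i\in[d]$. Its weight is $1+|Z|$. A *state* $A$ is a partial map from slots to tokens such that $\mathrm{col}(A)$, the union of the color sets of its tokens, lies in $\Delta$. Its weight is the total weight of its tokens. A state $B$ *follows $A$ at $s$* if $B$ is defined at $s$ and deleting that token leaves $A$.

A *value* is a set of nonempty states, and its weight is the sum of their weights. Let $\kappa$ be the number of values. Fix a rational $\varepsilon>0$ with
$$r!\,\kappa^{dr}\varepsilon\le\min\{\eta,\zeta\}.\tag{1}$$
Let $\mu$ be the distribution on values with probabilities proportional to $\varepsilon^{\text{weight}}$, and let $\rho$ be its smallest probability.

**Remaining parameters.** Set, in this order,
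$$C=(\kappa/\rho)^{dr},\qquad N=\lceil3Cd^3/\eta\rceil,\qquad \Gamma=N^{dr},\qquad\theta=\frac{\eta}{6dC\Gamma}.$$
Choose $t\in\mathbb N$ with $(1-\rho^{dr})^t\le\theta/2$, and put $L=\kappa^{drt}$. Apply Lemma 2.4 with
$$\beta=\frac{\theta}{2(drL)^2},\qquad\delta=\frac{\eta}{3d\,(dL\Gamma)^2}.$$

**Coordinate Set.** A *player* is a vector $p\in[N]^r$. An *atom* is a tuple $(p,v,\lambda,a)$, where $p$ is a player, $v\in V^r$, each $\lambda_s$ is a label of $v_s$, and $a$ is a color. Let $I$ be the set of atoms.

Once a tuple $v$ is fixed for each player, at most a constant number $M$ of atoms remain. Take $Q$ and $\mathcal W$ from Lemma 5.1 below, with parameters $d$, $M$ and $\eta/2$. The coordinates are $I\times[Q]$. For $b\subseteq I$ and $W=(W_i)_{i\in I}$, write
$$X(b,W)=\{(i,q):i\in b,\ q\in W_i\}.$$

**Point-label distribution.** The distribution is given in Figure 1.

> 1. Draw independent seeds $\omega_{s,i}$ for $s\in[r]$ and $i\in[N]$. For each player $p$ and slot $s$, independently draw a question $v_{p,s}$ from $\omega_{s,p_s}$. An atom $(p,v,\lambda,a)$ is *present* if $v=(v_{p,s})_{s\in[r]}$.
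> 2. Draw a uniform *leader* $p^*\in[N]^r$ and a uniform order $\sigma$ of the slots.
> 3. Draw a *table* $h$, which gives each *cell* $(s,j)\in[r]\times J$ an independent value from $\mu$.
> 4. A present atom has the cell $(s,\pi_{\omega_{s,p_s}}(v_s,\lambda_s))$ at each slot $s$ with $p_s=p^*_s$. *Run* the atom as follows. Start at the empty state, and visit the slots in the order $\sigma$. Stop on reaching a slot with $p_s\ne p^*_s$. Otherwise, if the value of the atom's cell contains a state that follows the current state at $s$, move to the first such state in a fixed ordering of all states.
> 5. A present atom with final state $A$ is *certified* if its color lies in $\mathrm{col}(A)$. For $y\in\{0,1\}$, let $b^y$ consist of all certified atoms, together with the present atoms of $p^*$ whose color lies in $\phi_y(\mathrm{col}(A))$.
> 6. Draw independent $W_i\sim\mathcal W$ and a uniform bit $y$. Output $(X(b^y,W),y)$.
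>
> **Figure 1:** Distribution $\mathcal D$.

Only the sets $W_i$ of present atoms affect the output. So the experiment makes constantly many choices, each from a set of polynomial size, and $\mathcal D$ can be listed in polynomial time.

## 4 Completeness

Let $S_a$ consist of all $Q$ copies of the atoms $(p,v,\lambda,a)$ with $\lambda_s=\lambda^*(v_s)$ for every $s$. Call these atoms *true*.

By the YES property, all present true atoms that have a cell at slot $s$ have the same cell there. So the run of each is an initial part of the run of the leader's true atoms. Let $A$ be the final state of the latter run.

Every certified true atom has its color in $\mathrm{col}(A)\subseteq\phi_y(\mathrm{col}(A))$. The leader's true atoms in $b^y$ have exactly the colors in $\phi_y(\mathrm{col}(A))$. Since each $W_i$ is nonempty, the pattern is $\phi_y(\mathrm{col}(A))\in U_y$.

All $r$ cells of this run are empty except with probability at most $r\kappa\varepsilon\le\zeta$. When they are empty, the pattern is $z^y$.

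## 5 Soundness Analysis

A *monomial* is a subset of $I$ of size at most $d$, possibly empty. Given a total order on monomials, let $\mathrm{first}(b)$ be the first monomial contained in $b$.

**Lemma 5.1.** *For all $d,M$ and $\xi>0$ there are $Q$ and a rational distribution $\mathcal W$ on nonempty subsets of $[Q]$ with the following property. Let $I$ be any finite set, and let $P$ be a polynomial of degree at most $d$ on $\{0,1\}^{I\times[Q]}$. Then each $W=(W_i)_{i\in I}$ determines a total order and a Boolean function $\chi_W$ on monomials such that, for every $b\subseteq I$ with $|b|\le M$,*
$$\Pr_{W\sim\mathcal W^I}\big[\mathrm{pos}(P(X(b,W)))\ne\chi_W(\mathrm{first}(b))\big]\le\xi .$$

*Proof.* Make $P$ multilinear, and group its terms by the set of indices in $I$ that they involve. This gives
$$P(X(b,W))=\sum_{m\subseteq b,\ |m|\le d}c_m(W).$$
The coefficient $c_m$ depends only on $(W_i)_{i\in m}$. In each of these sets it is a polynomial of degree at most $d$ that vanishes at $\emptyset$. Order the monomials by decreasing $|c_m(W)|$, and put $\chi_W(m)=\mathrm{pos}(c_m(W))$.

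Consider distinct $m,m'$, with $i\in m\setminus m'$ say, and fix all the sets other than $W_i$. This fixes $c_{m'}$. If $c_{m'}\neq0$, Lemma 2.1 bounds the probability that $|c_m|$ is within a factor $2$ of $|c_{m'}|$.

Apply that lemma with error $\xi/4^M$. With probability at least $1-\xi$, the nonzero coefficients of the monomials in $b$ differ pairwise in magnitude by factors greater than $2$. Then either they all vanish, or the largest outweighs all the others together. ∎

This also proves the threshold degree statement in Theorem 1.1. Take $I=[k]$, $M=k$ and $\xi<2^{-k}$. Suppose $\mathrm{pos}(P)$ computes $G$ of the $k$ block disjunctions. Some $W$ works for all $b$ simultaneously, and its order is a falsification list for $g$ of width at most $d$.

**The Main Structural Lemma.** The remaining sections prove the following.

**Lemma 5.2.** *In the NO case, every fixed total order on monomials satisfies*
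$$\Pr[\mathrm{first}(b^0)\ne\mathrm{first}(b^1)]\le3\eta .$$

To deduce soundness, couple the points $X^y=X(b^y,W)$ using the same $W$, which is independent of $(b^0,b^1)$. By Lemmas 5.1 and 5.2, any PTF of degree at most $d$ separates $X^0$ from $X^1$ with probability at most $4\eta$. So a function $f$ of $\ell$ such PTFs has accuracy at most
$$\tfrac12+\tfrac12\Pr[f(X^0)\ne f(X^1)]\le\tfrac12+2\ell\eta=\tfrac12+\nu .$$
This proves Theorem 3.1.

## 6 Pruning and Reordering the Runs

Fix a total order $\prec$. From now on we consider only monomials whose atoms are present. The *cells* of a monomial are the cells of its atoms, so there are at most $dr$ of them.

A monomial is *certified* if all its atoms are. It is *plausible* if both of the following hold:

- Each of its atoms that does not belong to the leader is certified.
- For every state $A$, some member of $U_0\cup U_1$ contains both $\mathrm{col}(A)$ and the colors of all its leader atoms with final state $A$.

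A certified monomial lies in both $b^0$ and $b^1$. A monomial that lies in either is plausible. Let $m^*$ be the first plausible monomial, which exists because the empty monomial is certified. To prove Lemma 5.2, it suffices to show that
$$\Pr[m^*\text{ is not certified}]\le3\eta.\tag{2}$$

We use encoding arguments in the style of Razborov's proof of the switching lemma [Rzb95]. The following choice of a minimal change, similar in spirit to that of Park and Pham [PP24], makes the encodings decodable.

**Lemma 6.1.** *Fix all the randomness except the table. Let "good" be a property of a monomial that depends only on the values of its cells. Let $h'\ne h$ be tables that differ only on cells of $m$. Suppose $m$ is good under $h'$, and no monomial before $m$ is good under $h$.*

*Then there is a nonempty set $F$ of cells on which $h$ and $h'$ differ, with the following property. Let $h^F$ equal $h'$ on $F$ and $h$ elsewhere. Every cell in $F$ is a cell of the first good monomial under $h^F$.*

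*Proof.* Among nonempty sets of cells on which the tables differ, choose a minimal $F$ such that some monomial $\preceq m$ is good under $h^F$. Let $m'$ be the first such monomial, and let $F'$ be the set of its cells in $F$. Then $m'$ is good under $h^{F'}$.

If $F'$ were empty, $m'$ would be good under $h$. This forces $m'=m$, and hence $F'=F\neq\emptyset$, a contradiction. So $F'$ is nonempty, and minimality gives $F'=F$. ∎

In particular, given $h^F$, there are at most $\kappa^{dr}$ possibilities for $h$.

A slot is *busy* for $m$ if some cell of $m$ at that slot has a nonempty value. This notion does not depend on $\sigma$. Call $m$ *economical* if it has at most $D$ busy slots, and every color in the final state of one of its atoms is the color of some atom of $m$.

**Lemma 6.2.** *Fix all the randomness except the table. Then $m^*$ is economical except with probability at most $\kappa^{dr}\varepsilon$.*

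*Proof.* Given $h$, we construct a pruned table $h'$. Choose a set $Y$ of slots containing:

- for each certified atom of $m^*$, a slot whose token in its final state contains its color;
- for each pair of atoms of $m^*$ with different final states, the earliest slot in $\sigma$ at which those states differ.

We can take $|Y|\le d+\binom d2\le D$.

At each slot of $Y$, the final states use at most $d$ distinct tokens. Keep those that contain only colors of atoms of $m^*$. From every other token delete the extra colors, and give it a tag used by no other resulting token at that slot. There are enough tags for this. The replacement is injective, and each token either stays unchanged or becomes strictly lighter.

For a state $A$ occurring in the runs of $m^*$, let $\bar A$ be its restriction to $Y$ with these replacements. Define $h'$ as follows:

- A cell of $m^*$ at a slot outside $Y$ gets the empty value.
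- A cell of $m^*$ at a slot in $Y$ gets $\{\bar B:\text{ an atom of }m^*\text{ moves to }B\text{ at this cell under }h\}$.
- All other cells keep their values.

Every cell whose value changes becomes strictly lighter.

We claim that whenever an atom of $m^*$ is in state $A$ under $h$, it is in state $\bar A$ under $h'$. We use induction along $\sigma$. The step is clear at slots outside $Y$.

At a slot in $Y$, each state $\bar B$ in the atom's cell comes from an atom that moved from some $A'$ to $B$ there. If $A'\ne A$, their earliest difference lies in $Y$. Then $\bar A'\ne\bar A$, and $\bar B$ does not follow $\bar A$. If $A'=A$, our atom also moved to $B$ under $h$. So the only move available under $h'$ is the image of the old move, if there was one. This proves the claim.

Consequently, certified atoms of $m^*$ stay certified. Distinct final states stay distinct, and their color sets only shrink. So $m^*$ is plausible under $h'$. If $h'=h$, then $m^*$ is economical.

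Otherwise, apply Lemma 6.1 with "good" meaning plausible. The resulting table satisfies $\Pr[h]\le\varepsilon\Pr[h^F]$, and each $h^F$ arises from at most $\kappa^{dr}$ tables $h$. Summing over $h$ proves the lemma. ∎

**Lemma 6.3.** *With probability at least $1-2\eta$, the monomial $m^*$ is economical and has no busy slot among the last $d+1$ positions of $\sigma$.*

*Proof.* By Lemma 6.2 and (1), except with probability $\eta$, the first plausible monomial is economical under all $r!$ orders. Fix all the randomness except $\sigma$ so that this holds.

Put $r_i=(d+1)K^i$. For $1\le i\le D$, let *zone $i$* consist of the last $r_i$ positions, excluding the last $r_{i-1}$. Suppose $m^*$ has a busy slot among the last $r_0$ positions. It has at most $D-1$ others, so some zone $i$ contains none.

Let $s$ be the earliest busy slot among the last $r_{i-1}$ positions. Form $\sigma'$ by moving $s$ to any position in zone $i$, keeping the relative order of the other slots. None of the slots that $s$ passes is busy for $m^*$. We make two observations.

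*First, $m^*$ is plausible under $\sigma'$.* An atom that stops before the altered segment, or runs through all of it, has the same final state as before. Any other atom is not the leader's, and under $\sigma$ it was already certified before the segment.

*Second, if $s$ is not busy for a monomial $m$ and $m$ is plausible under $\sigma'$, then $m$ is plausible under $\sigma$.* For an atom with $p_s=p^*_s$, slot $s$ has no effect. For any other atom, the run under $\sigma'$ is an initial part of the run under $\sigma$.

So the first plausible monomial under $\sigma'$ either is $m^*$ or precedes it, and in both cases $s$ is busy for it. Given $\sigma'$ and $i$, there are thus at most $D$ choices for $s$ and $r_{i-1}$ choices for its old position. On the other hand, each such $\sigma$ produces $r_i-r_{i-1}$ orders $\sigma'$.

The orders assigned to zone $i$ therefore form at most a $D/(K-1)$ fraction of all orders. The sum over $i$ is at most $D^2/(K-1)\le\eta$. ∎

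## 7 Main Structural Lemma

A monomial is *certified by time $\tau$* if each of its atoms has acquired its own color within the first $\tau$ positions of $\sigma$. We first show that a coalition can predict its relevant monomials from its own questions.

**Lemma 7.1.** *Fix $p^*$, $\sigma$ and a nonempty set $\mathcal P$ of at most $d$ players. Let "good" mean either plausible, or certified by time $\tau$ for a fixed $\tau$. There is a list of at most $L$ monomials with player set $\mathcal P$, determined by the questions of $\mathcal P$, with the following property. Except with probability $\theta$, the first good monomial with player set $\mathcal P$, if there is one, is in the list.*

*Proof.* Condition on the questions of $\mathcal P$. At each slot $s$, apply the equivalence relation of Lemma 2.4 to the questions $v_{p,s}$ with $p\in\mathcal P$ and $p_s=p^*_s$. Call the equivalence classes *formal cells*. Each formal cell maps to a cell, and whether a monomial is good depends only on the values at its formal cells.

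Consider the following decision tree. In each round, take the first monomial with player set $\mathcal P$ that is good for some completion of the values read so far. Read the values of its formal cells. Stop if it is good, or if no such monomial exists. When the tree stops, it has found the first good monomial or shown that there is none.

Cut the tree off after $t$ rounds, and list the monomials examined on all its branches. There are at most $\kappa^{drt}=L$ of them, and they have at most $drL$ formal cells.

By smoothness, these formal cells map to distinct cells except with probability $(drL)^2\beta=\theta/2$. When they do, their values are independent. Each round then stops with conditional probability at least $\rho^{dr}$. So the tree is cut off with probability at most $(1-\rho^{dr})^t\le\theta/2$. ∎

### 7.1 Proof of Lemma 5.2

Let $\mathcal E$ be the event that $m^*$ satisfies the conclusion of Lemma 6.3 but is not certified. To prove (2), it remains to show that $\Pr[\mathcal E]\le\eta$.

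Say that a player *departs at $\tau$* if it agrees with $p^*$ at position $\tau$ of $\sigma$, and at no later position. On $\mathcal E$, the leader is one of the at most $d$ players of $m^*$, and it departs at $r$. Hence there is a position $\tau\in\{r-d,\dots,r-1\}$ at which no player of $m^*$ departs.

Let $\mathcal E_\tau$ be the event that $\mathcal E$ holds and no player of $m^*$ departs at $\tau$. We show that $\Pr[\mathcal E_\tau]\le\eta/d$ for each of these $d$ positions. Write $s$ for the slot at position $\tau$.

**Certifying $m^*$ at slot $s$.** Suppose $\mathcal E_\tau$ holds. Every uncertified atom of $m^*$ belongs to the leader, and reaches its final state before position $\tau$. For such a state $A$, let $Z_A$ be the set of colors of the uncertified atoms of $m^*$ that end in $A$.

By plausibility, $\mathrm{col}(A)\cup Z_A$ lies in a member of $U_0\cup U_1$. Since $m^*$ is economical, this set has at most $d$ elements. It therefore belongs to $\Delta$. So adding the token $(Z_A,1)$ to $A$ at slot $s$ gives a state $B_A$.

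The cells of $m^*$ at slot $s$ are empty. Form $h'$ by inserting $B_A$ into the slot-$s$ cell of each uncertified atom that ends in $A$. Under $h'$, the monomial $m^*$ is certified by time $\tau$. Under $h$, no earlier monomial is, since it would be plausible.

Lemma 6.1 now gives a table $h^F$. Let $m'$ be the first monomial certified by time $\tau$ under $h^F$. Then
$$m^*\text{ and }m'\text{ share a cell at slot }s.\tag{3}$$

With the other randomness fixed, the map $h\mapsto h^F$ is at most $\kappa^{dr}$-to-one, and $\Pr[h]\le\rho^{-dr}\Pr[h^F]$. So every event $\mathcal B$ satisfies
$$\Pr\big[\mathcal E_\tau\text{ holds, and }\mathcal B\text{ holds with }h^F\text{ in place of }h\big]\le C\Pr[\mathcal B].\tag{4}$$

**Three unlikely events.** There are at most $\Gamma$ nonempty sets of at most $d$ players. Lemma 7.1 gives each of them a list for "plausible" and a list for "certified by time $\tau$". We bound the probability that $\mathcal E_\tau$ occurs together with each of the following events.

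*(i) Some player of $m'$ agrees with $p^*$ after position $\tau$.* Under the original distribution, given $\sigma$, the first monomial certified by time $\tau$ is independent of the later entries of $p^*$. There are at most $d$ such entries and at most $d$ players. By (4), the probability is at most $Cd^2/N\le\eta/(3d)$.

*(ii) One of $m^*$ and $m'$ is missing from the corresponding list of its player set.* By Lemma 7.1 and (4), the probability is at most $(1+C)\Gamma\theta\le\eta/(3d)$.

*(iii) A monomial in the "plausible" list of some $\mathcal P$ shares a slot-$s$ cell with a monomial in the "certified" list of some $\mathcal P'$, although no $p\in\mathcal P\cap\mathcal P'$ has $p_s=p^*_s$.* Fix $p^*$, $\sigma$, $\mathcal P$, $\mathcal P'$, and all questions drawn from seeds other than $\omega_{s,p^*_s}$. The two lists are then functions of two disjoint groups of at most $d$ questions from that seed. Fixing a place in each list, and an atom within it, gives strategies for the two coalitions in Lemma 2.4. By the NO property and a union bound, the probability is at most $(dL\Gamma)^2\delta=\eta/(3d)$.

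Suppose $\mathcal E_\tau$ holds and none of these events occurs. By (3) and the failure of (ii) and (iii), the monomials $m^*$ and $m'$ have a common player $p$ with $p_s=p^*_s$. By the failure of (i), this player departs at $\tau$. That contradicts $\mathcal E_\tau$.

Hence $\Pr[\mathcal E_\tau]\le\eta/d$, and so $\Pr[\mathcal E]\le\eta$. Together with Lemma 6.3, this proves (2) and Lemma 5.2. ∎

## References

[ABF+08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi. The complexity of properly learning simple concept classes. *JCSS*, 2008.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[ANPS25] J. Alman, S. Nadimpalli, S. Patel, R. Servedio. Faster exact learning of k-term DNFs with membership and equivalence queries. arXiv:2507.20336.

[APS26] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700.

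[BGS18] A. Bhattacharyya, S. Ghoshal, R. Saket. Hardness of learning noisy halfspaces using polynomial thresholds. *COLT*, 2018.

[BS90] A. Blum, M. Singh. Learning functions of k terms. *COLT*, 1990.

[DHK+10] I. Diakonikolas, P. Harsha, A. Klivans, R. Meka, P. Raghavendra, R. Servedio, L.-Y. Tan. Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. *STOC*, 2010.

[DOSW11] I. Diakonikolas, R. O'Donnell, R. Servedio, Y. Wu. Hardness results for agnostically learning low-degree polynomial threshold functions. *SODA*, 2011.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

[FGRW12] V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.

[GS19] S. Ghoshal, R. Saket. Hardness of learning DNFs using halfspaces. arXiv:1911.06358.

[Kho02] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.

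[KS08] S. Khot, R. Saket. Hardness of minimizing and learning DNF expressions. *FOCS*, 2008.

[MP69] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[PP24] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *JAMS*, 2024.

[PV88] L. Pitt, L. Valiant. Computational limitations on learning from examples. *JACM*, 1988.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[Riv87] R. Rivest. Learning decision lists. *Machine Learning*, 1987.

[Rzb95] A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.

[Val84] L. Valiant. A theory of the learnable. *CACM*, 1984.

## A Anti-Concentration Across Scales

The average sensitivity of a Boolean function $f$ on $\{0,1\}^T$ is $\sum_i\Pr_x[f(x)\ne f(x\oplus e_i)]$, where $x$ is uniform. We use the following bound.

**Theorem A.1** ([DHK+10]). *For each $d$ there is a function $\alpha_d(T)\to0$ such that every PTF of degree at most $d$ on $\{0,1\}^T$ has average sensitivity at most $\alpha_d(T)\,T$.*

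*Proof of Lemma 2.1.* We will choose $T$, then $H$, then $Q$, each sufficiently large. To sample $W$, choose $n\in[H]$ with probability proportional to $1/n$. Let $W$ be the set of values of $n$ independent uniform draws from $[Q]$.

The set $\{u:c/2\le|u|\le2c\}$ is covered by $O(2^d)$ intervals of the form
$$\mathcal J=\{u:|u-u_0|\le2^{-d-2}|u_0|\},\qquad u_0\ne0 .$$
Fix one, and let $f(W)=\mathbb 1\{P(W)\in\mathcal J\}$. This is the AND of two PTFs of degree at most $d$. It suffices to make $\Pr[f(W)=1]$ arbitrarily small, uniformly in $P$ and $u_0$.

**Small additions rarely change $f$.** Let $e(n,n')$ be the probability that $f$ changes when $n'$ further draws are added to $n$ draws. Fix $n_0\le H$ and $n'\le dH$. Take a base of $n_0$ draws, and $T$ pieces of $n'$ draws each.

If all these draws are distinct, then $f$ of the base together with a subset of the pieces is an AND of two degree-$d$ PTFs on $\{0,1\}^T$. Let $\epsilon_Q$ bound the probability of a repetition among $(dT+1)H$ draws. Averaging the sensitivity over the draws gives
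$$\mathbb E_{j\sim\mathrm{Bin}(T-1,1/2)}\,e(n_0+jn',n')\le2\alpha_d(T)+\epsilon_Q=:\alpha .$$

For each $0\le j<T$, the substitution $n=n_0+jn'$ shows that
$$\sum_{Tn'\le n\le H}\frac{e(n,n')}{n}\le\sum_{n_0=1}^H\frac{e(n_0+jn',n')}{n_0}.$$
Also, the sum of $1/n$ over $n'/d\le n<Tn'$ is at most $1+\ln(dT)$. Averaging over $j$, we obtain, for $n$ distributed as in $\mathcal W$,
$$\mathbb E_n\big[e(n,n')\,\mathbb 1\{n\ge n'/d\}\big]\le\alpha+\frac{1+\ln(dT)}{\ln H}=:\alpha'.\tag{5}$$

**A forbidden cube.** Draw $W_0,\dots,W_d$ independently from $\mathcal W$, and write $W_S=\bigcup_{i\in S}W_i$. Consider the following two conditions.

- The sets $W_i$ are pairwise disjoint.
- For each nonempty $S$, we have $f(W_S)=f(W_i)$, where $i\in S$ has the largest number of draws.

Apply (5) with $n'$ equal to the total number of draws of the other sets in $S$. A union bound shows that both conditions hold except with probability $\epsilon_Q+(d+1)2^{d+1}\alpha'$.

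Suppose they hold and $f(W_i)=1$ for all $i$. Then $P(W_S)\in\mathcal J$ for every nonempty $S$. By disjointness, $S\mapsto P(W_S)$ is a polynomial of degree at most $d$ in $d+1$ Boolean variables. Since $P(\emptyset)=0$,
$$\sum_{S\ne\emptyset}(-1)^{|S|}P(W_S)=0 .$$
But the left side is within $2^{d+1}\cdot2^{-d-2}|u_0|=|u_0|/2$ of $-u_0$, a contradiction. Therefore
$$\Pr[f(W)=1]^{d+1}\le\epsilon_Q+(d+1)2^{d+1}\alpha'.$$
Choosing $T$, then $H$, then $Q$ large makes the right side as small as required. ∎
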